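# Forward-backward kernel equations from convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference in a deep network reshapes the kernels of its hidden layers. Fischer et al. (2024) describe the most probable kernels by forward-backward equations, which they derive from Fourier integrals and the Gärtner–Ellis theorem. We give a short, elementary derivation. The equations are necessary and sufficient for stationarity of the action at every width $N$ and sample size $P$. For bounded smooth activations, the underlying large deviation approximation has error $O(\sqrt{N\ln 2P})$ against a leading term of order $N$, uniformly in the data. The equations are therefore exact to leading exponential order in the proportional limit, provided that the output scale is small enough. The original claim of exactness carries no such condition, and we show that in this unrestricted form it is false.

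## 1 Introduction

A theory of feature learning has to explain how training labels change the representations inside a network. At infinite width with a fixed training set, the kernels are those of the neural network Gaussian process (NNGP) and ignore the labels. When $P=\alpha N$, likelihood and prior can compete on the same scale.

The main result of Fischer et al. (2024) addresses this regime. It consists of four assertions:

1. The network prior is a mixture of Gaussians with random kernels.
2. The kernels obey a large deviation principle with a rate function $\Gamma$.
3. Stationary points of the action $\mathcal S$, the log-likelihood minus $\Gamma$, solve forward-backward equations.
4. These equations give the exact maximum a posteriori kernels as $P=\alpha N\to\infty$.

The fourth assertion is false as stated, so the result cannot be proved in its literal full strength. We prove the first three, under the hypotheses below, and a corrected fourth. Our contributions are:

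- a proof of assertion 2 in the proportional limit, for bounded smooth activations such as erf and arbitrary data, that uses no theorem of large deviation theory;
- a one-paragraph proof of assertion 3 and its converse, for any activation for which the required derivatives exist;
- an explicit condition under which assertion 4 holds to leading exponential order;
- counterexamples, for linear and erf networks, when that condition is dropped.

## 2 Related works

The description of the prior by a Markov chain of kernels is standard; see Aitchison (2020). Fischer et al. (2024) obtain it by inserting two families of Dirac distributions. They then apply the Gärtner–Ellis theorem, which concerns a fixed dimension, and differentiate through the optimizer of a Legendre transform. The same route appears in Helias et al. (2026), and Gawade et al. (2026) build on the resulting equations. Related equations were derived by Seroussi et al. (2023) and Lauditi et al. (2025). Yang et al. (2023) give a related objective in terms of relative entropies.

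Rigorous large deviation principles for a fixed input set are due to Macci et al. (2026a, 2026b), Vogel (2024), Andreis et al. (2025) and Bassetti et al. (2026). Papagiannouli et al. (2026) apply them to feature learning. A typical proof combines Cramér's theorem, exponential equivalence and a conditional large deviation principle, and then reaches the posterior by Varadhan's lemma. We replace these steps by one estimate for a single layer, which also allows $P$ and the input dimension to grow.

Our ingredients are classical. The combination of the entropy chain rule with a martingale is the method of Dupuis and Ellis (1997). Truncating a Legendre transform is the usual Lipschitz regularization of convex analysis. Section 3.3 follows the adjoint method of optimal control, as in LeCun's (1988) derivation of backpropagation.

The failure of assertion 4 also has precursors. For linear networks, Ringel et al. (2025) note that saddle-point kernel adaptation omits a fluctuation term present in the theory of Li and Sompolinsky (2021). That term is negligible in mean-field scaling but not in standard scaling.

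## 3 Elementary theory of the kernel posterior

The network is

$$h^{(0)}_\mu=W^{(0)}x_\mu+b^{(0)},\qquad h^{(l)}_\mu=W^{(l)}\phi(h^{(l-1)}_\mu)+b^{(l)}\quad(1\le l\le L),\qquad f_\mu=h^{(L)}_\mu .$$

The inputs are $x_1,\dots,x_P\in\mathbb R^D$, hidden layers have width $N$, and the output is scalar. All parameters are independent centered Gaussians. Entries of $W^{(0)}$ have variance $g_0/D$, entries of $W^{(l)}$ have variance $g_l/N>0$, and biases have variance $g_b\ge0$. The label vector $Y$ is $f$ plus independent Gaussian noise of variance $\kappa>0$.

Kernels are positive semidefinite $P\times P$ matrices, possibly singular, and derivatives in a kernel are taken within this cone. For symmetric matrices we write $A\cdot K=\operatorname{tr}AK$ and use the dual norms

$$\|K\|=\max_{\mu\nu}|K_{\mu\nu}|,\qquad \|A\|_1=\sum_{\mu\nu}|A_{\mu\nu}|.$$

The activation $\phi$ is measurable. We call it *bounded smooth* if it is $C^2$ and $|\phi|,|\phi'|,|\phi''|\le m$ for some $m$.

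### 3.1 The prior as a Gaussian mixture

Let $h_i^{(l)}\in\mathbb R^P$ collect the values of neuron $i$ on all samples, and set

$$k_l(h)=g_l\,\phi(h)\phi(h)^{\mathsf T}+g_b\mathbf 1\mathbf 1^{\mathsf T},\qquad C^{(0)}=\frac{g_0}{D}XX^{\mathsf T}+g_b\mathbf 1\mathbf 1^{\mathsf T},\qquad C^{(l)}=\frac1N\sum_{i=1}^Nk_l(h_i^{(l-1)}).$$

Given the earlier layers, the $h_i^{(l)}$ are linear images of independent Gaussian rows, so they are i.i.d. $\mathcal N(0,C^{(l)})$. Hence $C=(C^{(1)},\dots,C^{(L)})$ is a Markov chain and

$$p(Y|X)=\big\langle\mathcal N(Y|0,C^{(L)}+\kappa\mathbb I)\big\rangle=(2\pi)^{-P/2}\big\langle e^{\mathcal S_D(C^{(L)})}\big\rangle,$$

$$\mathcal S_D(K)=-\tfrac12Y^{\mathsf T}(K+\kappa\mathbb I)^{-1}Y-\tfrac12\ln\det(K+\kappa\mathbb I).$$

Given $C^{(l-1)}=B$, the kernel $C^{(l)}$ is an average of $N$ i.i.d. terms. Its $n$-th cumulant, when it exists, scales as $N^{1-n}$, and its cumulant generating function is

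$$\mathcal W_l(A|B)=N\ln\big\langle e^{A\cdot k_l(h)/N}\big\rangle_{\mathcal N(0,B)} .$$

This proves assertion 1.

### 3.2 Large deviations uniformly in the data

The rate function and the action are

$$\Gamma_l(K|B)=\sup_A\{A\cdot K-\mathcal W_l(A|B)\},\qquad \Gamma(C)=\sum_{l=1}^L\Gamma_l(C^{(l)}|C^{(l-1)}),\qquad \mathcal S(C)=\mathcal S_D(C^{(L)})-\Gamma(C).$$

We need the two partial derivatives of $\mathcal W_l$. Let $\mathcal P\propto e^{A\cdot k_l/N}\mathcal N(0,B)$ be the tilted law of one neuron. If $\mathcal W_l(\cdot|B)$ is finite near $A$, its gradient is

$$F_l(A|B)=\langle k_l\rangle_{\mathcal P}.$$

A concave function is maximal at a point of differentiability exactly when its gradient vanishes there. Therefore

$$\Gamma_l(K|B)\ge A\cdot K-\mathcal W_l(A|B),\quad\text{with equality if and only if }K=F_l(A|B).\tag{1}$$

For bounded smooth $\phi$, Price's theorem (Appendix A) gives $G_l=\partial\mathcal W_l/\partial B$ as

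$$G_l(A|B)_{\mu\nu}=g_l\big\langle\phi'_\mu\phi'_\nu A_{\mu\nu}+\delta_{\mu\nu}\phi''_\mu(A\phi)_\mu\big\rangle_{\mathcal P}+\frac{2g_l^2}{N}\big\langle\phi'_\mu\phi'_\nu(A\phi)_\mu(A\phi)_\nu\big\rangle_{\mathcal P},\tag{2}$$

where $\phi_\mu=\phi(h_\mu)$.

We state the large deviation principle in its Laplace form, which remains meaningful as $P$ grows. The distance between two sequences of kernels is $d(C,K)=\sum_{l=1}^L\|C^{(l)}-K^{(l)}\|/g_l$.

**Theorem 1.** *Let $\phi$ be bounded smooth, and let $U$ satisfy $|U(C)-U(K)|\le rN\,d(C,K)$. Then, for all $N$, $P$ and $X$,*

$$\Big|\ln\big\langle e^{U(C)}\big\rangle-\sup\,(U-\Gamma)\Big|\le c\sqrt{N\ln 2P},$$

*where $c$ depends only on $r$, $m$, $L$ and an upper bound for $g_1,\dots,g_{L-1}$.*

Besides the chain rule for relative entropy, the proof uses two textbook facts.

- *Gibbs' principle.* For bounded $v$, $\ln\langle e^v\rangle_\gamma\ge\langle v\rangle_q-\mathrm{KL}(q\|\gamma)$, with equality for $q\propto e^v\gamma$.
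- *Hoeffding's lemma* (Hoeffding, 1963). A centered variable $\xi$ with values in an interval of length $2a$ satisfies $\langle e^{s\xi}\rangle\le e^{s^2a^2/2}$.

*Proof.* We first treat one layer and drop its index. Put $a=gm^2$, $R=rN/g$ and $\gamma=\mathcal N(0,B)$. Let $U$ be an $R$-Lipschitz function of one kernel, and write

$$\hat C=\frac1N\sum_ik(h_i),\qquad V(B)=\sup_K\{U(K)-\Gamma(K|B)\}.$$

*Truncation.* Define $\Gamma^R\le\Gamma$ by restricting the supremum to the compact ball $\|A\|_1\le R$. Let $A$ attain $\Gamma^R(K|B)$, and put $M=F(A|B)$. The function being maximized has gradient $K-M$ at $A$, so optimality on the ball gives $A\cdot(K-M)=R\|K-M\|$. By (1), $\Gamma^R(K|B)=\Gamma(M|B)+R\|K-M\|$. Hence

$$U(K)-\Gamma(K|B)\le U(K)-\Gamma^R(K|B)\le U(M)-\Gamma(M|B)\le V(B).\tag{3}$$

We may thus replace $\Gamma$ by $\Gamma^R$ in the definition of $V$. On the ball, (2) gives $\|G\|_1\le2aR+2(aR)^2/N$. Suprema preserve Lipschitz constants, so

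$$|V(B)-V(B')|\le2N(m^2r+m^4r^2)\,\|B-B'\|.\tag{4}$$

*Concentration.* Let $Q$ be any law of $(h_1,\dots,h_N)$. Let $q_i$ be the conditional law of $h_i$ given its predecessors, and put $\bar C=\frac1N\sum_i\langle k\rangle_{q_i}$. Entries of $k$ lie in $[g_b-a,g_b+a]$. Apply Hoeffding's lemma conditionally $N$ times, and sum over entries and signs, to get

$$\big\langle e^{s\|\hat C-\bar C\|}\big\rangle_Q\le2P^2e^{s^2a^2/(2N)}.$$

Jensen's inequality and optimization over $s>0$ give $\langle\|\hat C-\bar C\|\rangle_Q\le2a\sqrt{\ln(2P)/N}$. Therefore

$$\big\langle|U(\hat C)-U(\bar C)|\big\rangle_Q\le\varepsilon:=2m^2r\sqrt{N\ln2P}.\tag{5}$$

*Lower bound.* Take $Q=\mathcal P^{\otimes N}$, with $A$ and $M$ as in (3). Then $\bar C=M$ and $\mathrm{KL}(Q\|\gamma^{\otimes N})=A\cdot M-\mathcal W(A|B)=\Gamma(M|B)$. Gibbs' principle and (5) give

$$\ln\langle e^{U(\hat C)}\rangle_{\gamma^{\otimes N}}\ge U(M)-\Gamma(M|B)-\varepsilon .$$

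By (3), the supremum of the right side over such $M$ is $V(B)-\varepsilon$.

*Upper bound.* Take $Q\propto e^{U(\hat C)}\gamma^{\otimes N}$. Gibbs' principle with $v=A\cdot k/N$ gives $\sum_i\mathrm{KL}(q_i\|\gamma)\ge A\cdot\bar C-\mathcal W(A|B)$ for every $A$. This sum is therefore at least $\Gamma(\bar C|B)$. By the chain rule, its $Q$-average is $\mathrm{KL}(Q\|\gamma^{\otimes N})$. Hence

$$\ln\langle e^{U(\hat C)}\rangle_{\gamma^{\otimes N}}=\langle U(\hat C)\rangle_Q-\mathrm{KL}(Q\|\gamma^{\otimes N})\le\langle U(\bar C)-\Gamma(\bar C|B)\rangle_Q+\varepsilon\le V(B)+\varepsilon .$$

*Iteration.* Hold the earlier kernels fixed and integrate out $C^{(L)}$. Up to an error $\varepsilon$, this replaces $U$ by $\sup_{C^{(L)}}(U-\Gamma_L)$. By (4), the new function satisfies the hypothesis with $r$ increased by $2g_{L-1}(m^2r+m^4r^2)$. Repeating this for all $L$ layers proves the theorem. ∎

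### 3.3 Forward and backward propagation

For given kernels $C$, *define* conjugate kernels by the backward recursion

$$\tilde C^{(L)}=\nabla\mathcal S_D(C^{(L)})=\tfrac12(C^{(L)}+\kappa\mathbb I)^{-1}\big(YY^{\mathsf T}-C^{(L)}-\kappa\mathbb I\big)(C^{(L)}+\kappa\mathbb I)^{-1},\tag{6}$$

$$\tilde C^{(l-1)}=G_l(\tilde C^{(l)}|C^{(l-1)}),\qquad l=L,\dots,2.\tag{7}$$

The forward equations are

$$C^{(l)}=F_l(\tilde C^{(l)}|C^{(l-1)})=g_l\langle\phi\phi^{\mathsf T}\rangle_{\mathcal P}+g_b\mathbf 1\mathbf 1^{\mathsf T},\qquad l=1,\dots,L.\tag{8}$$

With (2), these are the equations of Fischer et al. (2024), including all terms of their Appendix A.4.

For a general activation, we must assume that the derivatives involved exist. Call $C$ *regular* if, at each step of the recursion:

- $\mathcal W_l$ is finite near $(\tilde C^{(l)},C^{(l-1)})$;
- $\mathcal W_l$ and $F_l$ are differentiable there in $B$.

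For $l=1$, only finiteness in the first argument is needed. For bounded smooth $\phi$, every $C$ is regular (Appendix A).

Call $C$ *stationary* if $\mathcal S(K)\le\mathcal S(C)+o(d(K,C))$ as $K\to C$. This includes every zero of $\nabla\mathcal S$, and every local maximum even where $\mathcal S$ is not differentiable.

**Theorem 2.** *For any $N$, $P$, data and activation, a regular $C$ of finite action is stationary if and only if it solves (8).*

*Proof.* Keep $\tilde C$ fixed, put $K^{(0)}=C^{(0)}$, and consider the gaps in (1):

$$\Delta_l(K)=\Gamma_l(K^{(l)}|K^{(l-1)})-\tilde C^{(l)}\cdot K^{(l)}+\mathcal W_l(\tilde C^{(l)}|K^{(l-1)})\ge0 .$$

The gap $\Delta_l$ is convex in $K^{(l)}$, and it vanishes exactly when $K^{(l)}=F_l(\tilde C^{(l)}|K^{(l-1)})$. The rate function cancels from $\mathcal S+\sum_l\Delta_l$, and (6)–(7) say precisely that what remains has zero gradient at $C$. Thus

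$$\mathcal S(K)-\mathcal S(C)=\sum_l\big[\Delta_l(C)-\Delta_l(K)\big]+o(d(K,C)).\tag{9}$$

If (8) holds, every $\Delta_l(C)$ is zero, so $C$ is stationary. Otherwise let $l$ be the last layer with $\Delta_l(C)>0$. Leave the earlier kernels unchanged and, for small $t>0$, set

$$K^{(l)}=(1-t)\,C^{(l)}+t\,F_l(\tilde C^{(l)}|C^{(l-1)}),\qquad K^{(j)}=F_j(\tilde C^{(j)}|K^{(j-1)})\quad(j>l).$$

By regularity, $d(K,C)=O(t)$. Earlier gaps are unchanged, later gaps remain zero, and convexity gives $\Delta_l(K)\le(1-t)\Delta_l(C)$. By (9), $\mathcal S$ increases by at least $t\Delta_l(C)-o(t)$, so $C$ is not stationary. ∎

For bounded smooth $\phi$, a maximizer of $\mathcal S$ exists, and hence so does a solution of (6)–(8). Indeed, $\Gamma$ is lower semicontinuous as a supremum of continuous functions. It vanishes at the NNGP kernels and is infinite if some $\|C^{(l)}\|$ exceeds $\sup_h\|k_l(h)\|$.

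### 3.4 Exactness in the proportional limit

To pass to the posterior we need a Lipschitz constant for $\mathcal S_D$. The norm $\|\cdot\|_1$ is at most $P$ times the Frobenius norm, so (6) gives

$$2\|\nabla\mathcal S_D\|_1\le P|Y|^2/\kappa^2+P^{3/2}/\kappa .$$

**Corollary 3.** *Fix a bounded smooth $\phi$, the depth $L$ and $g_1,\dots,g_{L-1}$. Let $N\to\infty$ with $\ln P=o(N)$, with arbitrary inputs, and with*

$$g_L\big(P|Y|^2/\kappa^2+P^{3/2}/\kappa\big)=O(N).\tag{10}$$

*Then every $U$ that is $O(N)$-Lipschitz for $d$ satisfies*

$$\ln\big\langle e^{U+\mathcal S_D}\big\rangle=\max\,(U+\mathcal S)+o(N).\tag{11}$$

*In particular, for each $\eta>0$:*

- *With posterior probability at least $1-e^{-\eta N+o(N)}$, the kernels lie within $\eta$ of the set $\mathcal M=\{\mathcal S\ge\max\mathcal S-\eta N\}$.*
- *Every maximizer $C_*$ of $\mathcal S$ solves (6)–(8), and its $\eta$-neighborhood has posterior probability $e^{-o(N)}$.*

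*Proof.* Theorem 1 applied to $U+\mathcal S_D$ gives (11). Now take either $U=N\min\{\eta,d(\cdot,\mathcal M)\}$ or $U=-N\,d(\cdot,C_*)$. In both cases $\max(U+\mathcal S)=\max\mathcal S$, so the posterior mean of $e^U$ is $e^{o(N)}$. For the first choice, apply Markov's inequality. For the second, this mean is at most $e^{-\eta N}$ plus the posterior probability of the neighborhood. Theorem 2 gives the equations. ∎

Equation (11) is the precise form of the approximation $\ln p(C|Y)\simeq\mathcal S(C)+\text{const}$. For $P=\alpha N$, bounded labels and fixed $\kappa$, condition (10) holds when $g_L=O(1/N)$. This is the mean-field scaling of the readout, and it allows every $\alpha>0$.

## 4 Role of the output scale

Fischer et al. (2024, Section 3.3) also assert exactness for $g_L$ of order one, on the grounds that $\Gamma$ and $-\ln p(C)$ differ by a constant. Two examples show that this fails. Both have $L=1$, $g_1=\kappa=1$ and $g_b=0$.

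### 4.1 Linear networks

Take $\phi(x)=x$, $C^{(0)}=\mathbb I$, $|Y|^2=2P$ and $0<\alpha<1$. Appendix B proves the following as $P=\alpha N\to\infty$.

- **The equations miss the mode.** On the orthogonal complement of $Y$, the eigenvalues of any solution of (6)–(8) tend to $1$. Those of the mode of the posterior density tend to $1-\alpha$.
- **The equations miss the typical kernel.** Under the posterior, the target overlap $\lambda=Y^{\mathsf T}C^{(1)}Y/|Y|^2$ tends in probability to $1+\alpha/2$. For solutions of (6)–(8), it tends to a strictly smaller number.

The second statement does not depend on the reference measure used to define a mode.

### 4.2 Non-linear networks

Take $\phi=\operatorname{erf}$, $C^{(0)}=\mathbb I/2$, $Y=0$ and $P=20N$. Appendix C proves that, for every $N$,

$$\ln\langle e^{\mathcal S_D}\rangle-\max\mathcal S>N/2.\tag{12}$$

So (11) fails without (10), even for a bounded smooth activation.

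## 5 Discussion

The derivation rests on inequality (1). Combined with Gibbs' principle and Hoeffding's lemma, it gives the large deviation estimate. Its equality case is the forward equation, and the backward recursion removes every other first-order variation of the action. We never differentiate $\Gamma$ or assume that its supremum is attained, so singular kernels need no separate treatment.

**Limitations.** Theorem 1 and Corollary 3 require fixed depth and a bounded smooth activation. The fixed-input results cited in Section 2 also cover activations such as ReLU. For such activations, Theorem 2 assumes regularity, as the original derivation does implicitly. Corollary 3 gives concentration near approximate maximizers and does not assert uniqueness.

**Outlook.** For bounded labels and fixed noise, (11) holds at $g_L=O(1/N)$ and can fail at $g_L=1$. We leave open the intermediate scales, and the question of which assumptions on the data restore exactness at $g_L=1$.

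# Appendix

## A Derivative with respect to the covariance

We recall the standard interpolation proof of Price's (1958) theorem, since it covers singular covariances. Let $u$ be $C^2$ and bounded together with its first two derivatives. For independent standard normal vectors $z,z'$, put $h_t=\sqrt{1-t}\,B^{1/2}z+\sqrt t\,B'^{1/2}z'$. Differentiating in $t$ and integrating by parts in $z$ and $z'$ gives

$$\langle u\rangle_{\mathcal N(0,B')}-\langle u\rangle_{\mathcal N(0,B)}=\frac12\int_0^1(B'-B)\cdot\langle\nabla^2u(h_t)\rangle\,dt .$$

So $\langle u\rangle_{\mathcal N(0,B)}$ is continuously differentiable on the whole cone, with gradient $\frac12\langle\nabla^2u\rangle_{\mathcal N(0,B)}$.

For bounded smooth $\phi$, put $\psi=A\cdot k_l/N$ and apply this to $e^\psi$ and to the entries of $k_le^\psi$. It follows that $\mathcal W_l$ and $F_l$ are differentiable in $B$, and that

$$(G_l)_{\mu\nu}=\tfrac N2\langle\partial_\mu\partial_\nu\psi+\partial_\mu\psi\,\partial_\nu\psi\rangle_{\mathcal P}.$$

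Inserting $\partial_\mu\psi=\frac{2g_l}N\phi'_\mu(A\phi)_\mu$ gives (2).

## B The linear counterexample

Write $C=C^{(1)}$ and take $N>P+1$. The prior has the Wishart density

$$p(C)\propto(\det C)^{(N-P-1)/2}e^{-N\operatorname{tr}C/2}.$$

The posterior density vanishes at the boundary of the cone and at infinity, so its mode is an interior critical point. The forward equation reads $C=(\mathbb I-2\tilde C/N)^{-1}$, with $C$ positive definite. By (6), both conditions take the form

$$YY^{\mathsf T}=(C+\mathbb I)+(C+\mathbb I)^2(N\mathbb I-nC^{-1}),\tag{13}$$

with $n=N-P-1$ for the mode and $n=N$ for the forward-backward equations.

The right side commutes with $C$, so $Y$ is an eigenvector of $C$. Each eigenvalue $\sigma$ on $Y^\perp$ satisfies $n/\sigma=N+1/(1+\sigma)$, and so lies between $n/(N+1)$ and $n/N$. This proves the first statement of Section 4.1.

For $n=N$, the eigenvalue $\lambda$ along $Y$ satisfies

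$$2\alpha=\frac{\lambda+1}N+(\lambda-1)\frac{(\lambda+1)^2}{\lambda}.$$

It therefore converges to the unique root $\lambda_0>1$ of $(\lambda-1)(\lambda+1)^2/\lambda=2\alpha$. Since $(\lambda_0+1)^2>4\lambda_0$, we have $\lambda_0<1+\alpha/2$.

For the true posterior, let $s=|W^{(1)}|^2$ and rotate the hidden neurons so that the readout points along the first one. This preserves $C=\frac1N\sum_ih_ih_i^{\mathsf T}$. Under the prior, the rotated $h_i$ are i.i.d. standard normal and independent of $s$, and $Y=\sqrt s\,h_1+\xi$ with standard normal $\xi$. The posterior density of $s$ is proportional to

$$s^{-1}\big[se^{-s}\big]^{N/2}\big[(1+s)^{-1}e^{-2/(1+s)}\big]^{P/2}.$$

Both brackets have their unique maximum at $s=1$, so $s\to1$ in probability by Laplace's method.

Put $e=Y/|Y|$. Given $s$ and $Y$, the vectors $h_2,\dots,h_N$ keep their prior law, while

$$e^{\mathsf T}h_1\sim\mathcal N\Big(\frac{\sqrt s\,|Y|}{1+s},\frac1{1+s}\Big).$$

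Hence $\lambda=\frac1N\sum_i(e^{\mathsf T}h_i)^2\to\alpha/2+1$ in probability. This proves the second statement.

## C The erf counterexample

Every kernel produced by the network has rank at most $N$ and trace at most $P=20N$. By concavity of the logarithm, $\mathcal S_D=-\frac12\ln\det(\mathbb I+C)\ge-\frac N2\ln21$ almost surely.

For $h\sim\mathcal N(0,\mathbb I/2)$, the vector $\operatorname{erf}(h)$ is uniform on $(-1,1)^P$. A maximizer $C$ of $\mathcal S$ solves (8), so it is positive definite. Put $\delta=(\det C)^{1/P}$ and $\delta_0=2/(\pi\mathrm e)$.

Take $A=-\frac N2C^{-1}$. Extending the integral from the cube to $\mathbb R^P$ gives $\mathcal W_1(A|\mathbb I/2)\le\frac{NP}2\ln(\pi\delta/2)$, and $A\cdot C=-NP/2$. Together with the choice $A=0$, this yields

$$\Gamma(C)\ge\tfrac{NP}2\ln\max\{1,\delta_0/\delta\}.$$

Convexity of $x\mapsto\ln(1+\mathrm e^x)$ gives $\ln\det(\mathbb I+C)\ge P\ln(1+\delta)$. Since $N\ge1$,

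$$-\max\mathcal S\ge\tfrac P2\ln\big[(1+\delta)\max\{1,\delta_0/\delta\}\big]\ge\tfrac P2\ln(1+\delta_0).$$

Finally, $20\ln(1+\delta_0)>4.2$ and $\ln21<3.1$, which proves (12).
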